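\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Tn}{\mathbf{T_n}}
\newcommand{\Fn}{\mathbf{F_n}}
\newcommand{\Fl}{\mathbf{F_l}}
\newcommand{\Tt}{\widetilde{\mathbf{T}}}
\newcommand{\Th}{\widehat{\mathbf{T}}}
\newcommand{\To}{\overline{\mathbf{T}}}
\newcommand{\Done}{\mathbf{D_1}}
\newcommand{\Dthree}{\mathbf{D_3}}
\newcommand{\HG}{\mathbf{H}}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Proof Size and Number of Worlds in Calculi for Propositional Dummett Logic
with Subformula Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A node of Fiorino's tableau calculi for Dummett logic describes one world, possibly with
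its successor. We study the cost of bounding the number of such worlds in a node, which we
call the width. We consider proofs with the subformula property and with local rules, that
is, rules that have boundedly many conclusions and use the truth conditions of boundedly
many formulas. For every $k$, there are formulas of length $N$ with polynomial cut-free
hypersequent proofs of width $k+1$ whose proofs of width $k$ have size $2^{\Omega(N)}$,
even if nodes are shared. For tree proofs, the worst-case size is $2^{\Theta(N\log N)}$ at
every fixed width $k\geq 3$, against $2^{O(N)}$ at unbounded width. Fiorino's two calculi,
whose multiple premise rules are not local, need trees of size $2^{\Omega(N\log N)}$ on
formulas with quadratic proofs of width two.
\end{abstract}

\section{Introduction}
In this paper we study how the size of proofs in propositional Dummett logic depends on the
number of worlds that a node may describe. The question comes from Fiorino's tableau calculi
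$\Done$ and $\Dthree$~\cite{Fio}. They have the subformula property, and each node
describes a single world of a linear Kripke model, in $\Done$ together with the next one.
Fiorino counts it as an advantage that hypersequents and input-dependent labels are avoided.
We ask what this economy costs, and whether some fixed number of worlds is as good as any
other.

We call the number of worlds in a node its \emph{width}. We consider proofs that contain
only subformulas of the goal and use arbitrary \emph{local} rules. A local rule has
boundedly many conclusions, and its correctness rests on the truth conditions of boundedly
many formulas. Cut on a subformula is an example. With $N$ the length of the goal, we prove
the following.
\begin{enumerate}
\item Some formulas have cut-free hypersequent proofs of width two and size $O(N^2)$, while
  their proof tables in $\Done$ and $\Dthree$ have $2^{\Omega(N\log N)}$ leaves and
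  $2^{\Omega(N)}$ distinct nodes (Theorem~\ref{th:one}).
\item For every $k$, some formulas have polynomial cut-free hypersequent proofs of width
  $k+1$, while their proofs of width $k$ have $2^{\Omega(N)}$ distinct nodes. This remains
  true if the multiple premise rules of $\Done$ and $\Dthree$ are added to the local rules
  (Theorem~\ref{th:hier}).
\item There is one sequence of valid formulas whose tree proofs with local rules have size
  $2^{\Omega(N\log N)}$ at every fixed width (Theorem~\ref{th:tree}). Every valid formula
  has a tree proof of size $2^{O(N\log N)}$ at width three, and one of size $2^{O(N)}$ at
  width $O(N)$ (Proposition~\ref{pr:upper}).
\end{enumerate}
Thus each additional world gives an exponential speed-up on some formulas. Yet, with local
rules, no fixed number of worlds improves the order $N\log N$ of the exponent in the
worst-case tree size of $\Dthree$.

Dummett logic~\cite{Dum} is the logic of linearly ordered Kripke models, and its calculi
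follow two lines. The first keeps to ordinary sequents or tableaux and treats many
implications in one rule~\cite{Son,AFM,Dyc,Fio}. The second enriches the nodes, as in Avron's
hypersequents~\cite{Avr,BCF} and in sequents of relations~\cite{BF}. Paper~\cite{CLR} turns
hypersequent proofs into sequent proofs by relaxing the subformula property. The
survey~\cite{Jungle} finds translations towards poorer nodes substantially harder than the
converse ones. We know of no earlier lower bound that separates proofs in Dummett logic by
their width.

Exponential lower bounds for classical calculi of comparable strength are well
known~\cite{Urq}. The factorial bound for Smullyan's tableaux in~\cite{DAg} is in the number
of variables, not in the length. Paper~\cite{REGR} gives superpolynomial bounds for classical
tree proofs with semantic rules and lines of bounded size. Closest in spirit to
Theorem~\ref{th:tree} is Razborov's result~\cite{Raz} that narrow tree-like resolution can
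exceed the worst-case size of unrestricted resolution. There the width counts literals,
whereas our nodes may contain any number of formulas.

As regards the techniques, our hard formulas in Sections~\ref{sec:hier} and~\ref{sec:tree}
encode Tseitin's parity principle~\cite{Tse} on grids (cf.~\cite{DR}) and on
expanders~\cite{Urq}. Rules are treated semantically, as in~\cite{Kra}.
Theorem~\ref{th:hier} combines random restrictions~\cite{BP} with the usual escape strategy
of graph searching~\cite{ST}. Theorem~\ref{th:tree} counts leaves as in asymmetric
Prover--Delayer games~\cite{BGL}. Its main ingredient is a game that measures how much
information about a linear order survives in $k$ worlds. This game is reminiscent of
selection with limited storage~\cite{MP}.

\section{Basic definitions and proofs of bounded width}
Formulas are built from variables, $\top$ and $\bot$ by $\land,\lor,\to$. The \emph{length}
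of a formula is its number of occurrences of atoms and connectives.

A \emph{premodel} is a finite nonempty linear order of worlds with a forcing relation between
worlds and formulas. We require only persistence: a formula forced at a world is forced at
all later worlds. A premodel is \emph{correct at} $C$ if the intuitionistic truth condition
for the main connective or constant of $C$ holds for $C$ at every world. A \emph{model} is a
premodel correct at every formula. A formula is \emph{valid} in Dummett logic iff it is
forced at every world of every model.

We use the signs of~\cite{Fio}. A world $\alpha$ \emph{realizes}
\begin{itemize}
\item $\T A$ if it forces $A$, and $\F A$ otherwise;
\item $\Tn A$ if every world $\beta>\alpha$ forces $A$, and $\Fn A$ otherwise.
\end{itemize}
We read the other signs as abbreviations: $\Fl A$ is $\F A,\Tn A$; $\Th(A\to B)$ is
$\T(A\to B),\F A$; $\Tt(A\to B)$ is $\T(A\to B),\Fn A$; and $\To A$ is $\T A$. Formulas signed
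$\T$ or $\Tn$ are \emph{positive} and are realized on a final segment of the worlds. Formulas
signed $\F$ or $\Fn$ are \emph{negative} and are realized on an initial segment. A world
realizes a set if it realizes all its members.

A \emph{node} of \emph{width} $k$ is a list $S_1;\dots;S_k$ of finite sets of signed formulas,
its \emph{components}. A premodel realizes the node if each component is realized at some
world. An \emph{inference} has one node as premise and $u\geq 0$ nodes as conclusions. It is
\emph{$r$-local} if $u\leq r$ and there is a set $X$ of at most $r$ formulas such that every
premodel that is correct at the members of $X$ and realizes the premise also realizes a
conclusion. An inference with $u=0$ closes a branch.

A \emph{$(k,r)$-proof} of $A$ is a finite rooted acyclic graph of nodes such that:
\begin{itemize}
\item the root is $\{\F A\}$;
\item every node has width at most $k$ and contains only signed subformulas of $A$;
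\item every node is the premise of an $r$-local inference whose conclusions are its children.
\end{itemize}
Its \emph{size} is the number of nodes. It is a \emph{tree proof} if the graph is a tree.

\begin{remark}
The definition covers proofs with the subformula property built from any finite set of
correct rule schemata, if each schema has a fixed number of conclusions and of formulas in
evidence, and its contexts are arbitrary. Indeed, let $X$ consist of the instances of the
constants and compound subformulas displayed in the schema. Take a premodel correct at $X$.
Replace each formula that instantiates a schematic letter or lies in a context by a new
variable, forced where that formula is forced. This gives a model and another instance of the
schema, to which correctness applies.

Labelled nodes with $k$ labels, signs $\T,\F$ and constraints $x\leq y$ are covered too. Copy
the $\T$-formulas upwards along the constraints. The constraints can then be dropped, since
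each label can be sent to the first world realizing its $\T$-formulas.
\end{remark}

For our speed-ups we need only the rules in Figure~\ref{fig:H}. They are the tableau form of
rules of Avron's cut-free hypersequent calculus~\cite{Avr,BCF}, with sets for multisets. We
call this system $\HG$. Its rules are $2$-local, and so is the \emph{cut}, which splits a
component $S$ into $S,\T A\mid S,\F A$.

\begin{figure}[ht]
\[
\frac{S,\T(A\land B)}{S,\T A,\T B}\qquad
\frac{S,\T(A\lor B)}{S,\T A\mid S,\T B}\qquad
\frac{S,\F(A\land B)}{S,\F A\mid S,\F B}\qquad
\frac{S,\F(A_1\lor A_2)}{S,\F A_i}
\]
\[
\frac{S,\F(A\to B)}{S,\T A,\F B}\qquad
\frac{S}{S\,;S}\qquad
\frac{S,\F A\ ;\ S',\F B}{S,S',\F A\mid S,S',\F B}\ {\scriptstyle com}
\]
\caption{The rules of $\HG$. Each component has exactly one $\F$-formula, components not shown
are copied, and a main $\T$-formula may be kept. A node is closed if a component contains
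$\T A$ and $\F A$.}
\label{fig:H}
\end{figure}

Finally, we recall what we need of $\Done$ and $\Dthree$. Each has one multiple premise rule,
which preserves realizability in models. Put $S_c=\{\T A:\T A\in S\text{ or }\Tn A\in S\}$.
The rule $\F{\to}$ of $\Dthree$ and, in the absence of $\Tt$-formulas, the rule $\Fn\Tt$ of
$\Done$ are
\[
\frac{S,\F(A_1\to B_1),\dots,\F(A_u\to B_u)}
     {\dots\mid S_c,\{\F(A_i\to B_i)\}_{i\neq j},\T A_j,\F B_j\mid\dots}
\qquad
\frac{S,\Fn C_1,\dots,\Fn C_u}{\dots\mid S_c,\F C_1,\dots,\F C_u,\Tn C_j\mid\dots}
\]
with one conclusion for each $j=1,\dots,u$. The rule $\To$ replaces $\To(A\to B)$ by $\T B$
after a syntactic check on $A$. We meet it only for implication-free $A$, where the check says
that $A$ follows from the $\T$-formulas of the set by introductions of $\land$ and $\lor$. The
rule $\F$-decide splits $\F A$ into $\Fl A\mid\Fn A$. Every other rule acts on one formula. In
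a premodel correct at that formula, a world realizing the premise realizes a conclusion.

\section{Completeness and upper bounds}
The following bounds are the benchmark for the lower bounds of the next sections. Part~(ii)
is the idea behind sequents of relations~\cite{BF}.

\begin{proposition}\label{pr:upper}
Every valid formula $A$ of length $N$ has:\\
(i) a tree $(3,2)$-proof of size $2^{O(N\log N)}$ and a $(3,2)$-proof of size $2^{O(N)}$;\\
(ii) a tree $(O(N),2)$-proof of size $2^{O(N)}$.
\end{proposition}
\begin{proof}
Let $\Sigma$ be the set of subformulas of $A$. A \emph{type} is a set $\Gamma\subseteq\Sigma$
that respects the truth tables of $\land,\lor,\top,\bot$, is closed under modus ponens, and
contains $B\to C\in\Sigma$ whenever it contains $C$. Its \emph{description} signs the members
of $\Gamma$ with $\T$ and the rest of $\Sigma$ with $\F$. We start with cuts on all of
$\Sigma$. Each branch either closes by a local inference or reaches the description of a type
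$\Gamma$ with $A\notin\Gamma$.

(i) Call $(\Gamma,\Delta)$ \emph{linked} if there is a chain
$\Gamma=\Gamma_0\subseteq\dots\subseteq\Gamma_l=\Delta$, with $\Gamma_j$ a type for $j<l$,
such that $B\to C\in\Gamma_{j+1}\setminus\Gamma_j$ implies $B\in\Gamma_j$. If $\Delta=\Sigma$,
then $\Gamma_0,\dots,\Gamma_{l-1}$ are the sets of subformulas forced at the worlds of a
model. Since $A$ is valid, the initial pairs $(\Gamma,\Sigma)$ are not linked.

Suppose that a node consists of the descriptions of an unlinked pair $(\Gamma,\Delta)$, the
second being omitted if $\Delta=\Sigma$. There is $B\to C\in\Delta\setminus\Gamma$ with
$B\notin\Gamma$. By a local inference we add the component
\[
\{\T B,\F(B\to C)\}\cup\{\T D:D\in\Gamma\}\cup\{\F D:D\in\Sigma\setminus\Delta\},
\]
and we complete it by cuts. Each branch closes or reaches a type $\Theta$ with
$\Gamma\subsetneq\Theta\subsetneq\Delta$. One of $(\Gamma,\Theta)$ and $(\Theta,\Delta)$ is
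not linked. We keep that pair and repeat. The maximal number $f(d)$ of leaves below a pair
with $|\Delta\setminus\Gamma|=d$ satisfies
\[
f(d)\leq 2^d+2\sum_{0<i<d}\binom{d}{i}f(i),
\]
so $f(d)\leq 4^d\,d!$ by induction. Branches have length $O(N^2)$, and the first bound
follows. There are $2^{O(N)}$ distinct nodes of width at most three. Keeping for each one an
occurrence with a subtree of least height gives the second bound.

(ii) Think of the description of $\Gamma$ as realized at a world $\alpha$. If
$\bot\in\Sigma$, add the component $\{\F\bot\}\cup\{\Tn D:D\in\Sigma\}$, which holds at the
last world. For each compound $C\in\Sigma$, with immediate subformulas $B,B'$, and each
$D\in\{C,B,B'\}\setminus\Gamma$, add the component $\{\Fl D\}$. In it, branch between $\T$ and
$\F$, and between $\Tn$ and $\Fn$, for each of $C,B,B'$. This takes $O(N)$ binary branchings.
Each resulting node fixes the order in which $C,B,B'$ become forced from $\alpha$ on, and
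hence whether the truth condition of $C$ holds from $\alpha$ on. If some condition fails, the
node is closed by a local inference. Otherwise no premodel realizes it, since the worlds from
$\alpha$ on (omitting those that force $\bot$, if $\bot\in\Sigma$) would give a counter model
for $A$.
\end{proof}

\section{The calculi $\Done$ and $\Dthree$}
For $n\geq 2$ let
\[
G=\bigvee_{i=1}^n(q_i\land z_i)\to\bigvee_{i=1}^n(p_i\land z_i),
\qquad
E_n=\bigvee_{i=1}^n(p_i\to q_i)\ \lor\ G.
\]
With two worlds we can look at $G$ first and learn which implication $p_i\to q_i$ matters.
With one world we have to pass the witnesses of these implications in whatever order they come.

\begin{theorem}\label{th:one}
The formula $E_n$, of length $O(n)$, has a tree proof in $\HG$ of width two and size $O(n^2)$.
Every closed proof table for $E_n$ in $\Done$ or $\Dthree$, even with cuts on subformulas of
$E_n$, has at least $n!/2^{n/2}$ leaves and at least $\binom{n}{\lfloor n/2\rfloor+1}$
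distinct sets.
\end{theorem}
\begin{proof}
In $\HG$ we duplicate $\F E_n$ and decompose $G$ in one copy. The branches left open contain
$\T q_i,\F p_i$ for some $i$. In the other copy we then derive $\T p_i,\F q_i$. Both
conclusions of $com$ are closed.

We turn to the lower bounds. No set in a closed table is realized in a model. For an ordering
$\pi$ of $\{1,\dots,n\}$, let $\pi[t]$ be the set of its first $t$ indices. The premodel
$K_\pi$ has worlds $\alpha_0<\dots<\alpha_{2n}$, and $\alpha_s$ forces exactly the first $s$
variables of the list
\[
p_{\pi(1)},q_{\pi(1)},\dots,p_{\pi(n)},q_{\pi(n)}.
\]
We declare that $G$ is forced nowhere and evaluate all other formulas by their truth
conditions. Thus $p_i\to q_i$ is forced exactly where $q_i$ is, and no $\Tt$-signed subformula
is realized. The \emph{level} of $\alpha_s$ is $\lfloor s/2\rfloor$.

A set $S$ of signed subformulas \emph{denies} $i$ if it contains, with a negative sign,
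$p_i\to q_i$ or a disjunction having it among its disjuncts. Let $U(S)$ be the set of indices
not denied. We claim:
\begin{quote}
$(*)$ If $S$ is realized in no model, but is realized at a world $\alpha$ of level $t<n$ in
$K_\pi$, then $U(S)$ is $\pi[t]$ or $\pi[t+1]$.
\end{quote}
Clearly $\pi[t]\subseteq U(S)$. Suppose that $i\in U(S)\setminus\pi[t+1]$. Remove $p_i,q_i$
from all worlds, add a last world that also forces $q_i,z_i$, and take the resulting model. In
it $G$ is forced nowhere. At $\alpha$ and its successor, the only subformulas that can change
value are $p_i\to q_i$ and the disjunctions containing it, which become forced. As $S$ does
not deny $i$, it is still realized at $\alpha$. This contradiction proves $(*)$.

We now follow a path in the table, together with worlds of $K_\pi$ realizing its sets. The
root, $\{\F E_n\}$ or $\{\Fl E_n\}$, is realized at $\alpha_1$. Let $S$ be realized at a world
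$\alpha$ of level $t\leq n-2$. Then $S$ is not a leaf. Since $\alpha$ realizes neither $\T G$
nor $\Fl G$, every rule other than the multiple premise rules has a conclusion realized at
$\alpha$.

Suppose that a multiple premise rule is applied. Delete from $S$ the negative formulas that
are not in evidence. The remaining set has the same conclusions, so $(*)$ applies to it. Hence
a formula in evidence denies $\pi(t+2)$. Let $\beta$ be the last world forcing none of the
formulas in evidence. Its level is $t$ or $t+1$, and its successor forces one of these
formulas. The corresponding conclusion is realized at $\beta$. For $\Fn\Tt$ this uses
$\beta>\alpha$. For $\F{\to}$ the formula must be some $p_j\to q_j$, and $\beta$ forces $p_j$
but not $q_j$.

So the path of $\pi$ visits every level $t\leq n-1$. By $(*)$, all its sets $U(S)$ are initial
segments of $\pi$, and they include $\pi[t]$ or $\pi[t+1]$ for each such $t$. At most
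$2^{n/2}$ orderings share all these segments. Among the paths lying on one branch, the
shortest is contained in the others. So at most $2^{n/2}$ orderings have their path on that
branch, which bounds the number of leaves. For $t=\lfloor n/2\rfloor$, a given set is $\pi[t]$
or $\pi[t+1]$ for at most a fraction $1/\binom{n}{t+1}$ of the orderings, which bounds the
number of sets.
\end{proof}

The deductions of $\Dthree$ have linear depth~\cite{Fio} and $O(N)$ conclusions per rule. Its
worst-case tree size is therefore $2^{\Theta(N\log N)}$.

\section{Adding one world}\label{sec:hier}
Take a connected graph in which one vertex has \emph{charge} $1$ and the others have charge
$0$. An assignment $a$ of bits to the edges at a vertex $v$ is \emph{wrong} if its sum differs
from the charge of $v$ modulo $2$. A vertex is a \emph{defect} of a total assignment $\sigma$
if $\sigma$ is wrong there. The number of defects is always odd. Flipping the edges of a path
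changes the status of its two ends only. Hence any vertex can be made the only defect by
flipping edges of a given connected spanning subgraph. With two variables $e^0,e^1$ for each
edge $e$, put
\[
W_{v,a}=\bigwedge_{e\ni v}e^{a(e)},\qquad B_v=\bigvee_{a\text{ wrong at }v}W_{v,a}.
\]

In this section the graph is the grid with $h\geq2$ rows and $m\geq2$ columns, with the charge
in the first column. We bracket $W_{v,a}$ as the conjunction of its horizontal part and its
vertical part. Let
\[
A_i=\bigwedge_{e\text{ meets row }i}(e^0\lor e^1),\qquad
B_i=\bigvee_{v\text{ in row }i}B_v,\qquad
\Phi_{h,m}=\bigvee_{i=1}^h(A_i\to B_i).
\]
Informally, the horizontal edges of row $i$ can be read only at a world witnessing
$\F(A_i\to B_i)$. A node of width less than $h$ overlooks a row, along which a defect can escape.

\begin{theorem}\label{th:hier}
Fix $k\geq1$ and $r\geq2$, and let $h=k+1$. The formula $\Phi_{h,m}$ has length $O(m)$, and:\\
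(i) it has a tree proof in $\HG$ of width $k+1$ and size polynomial in $m$;\\
(ii) every $(k,r)$-proof of it has size at least $(8/7)^b/(6kh)$, where
$b=\lfloor m/(16rkh)\rfloor$;\\
(iii) if $r\geq h$, the bound in (ii) also holds when $\F{\to}$ and $\Fn\Tt$ may be applied to
components.
\end{theorem}
\begin{proof}
(i) Make $h$ copies of the root and derive $\T A_i,\F B_i$ in the $i$-th. To \emph{read} an
edge $e$ in a component is to extract $\T(e^0\lor e^1)$ and branch on it. For $0<t<m$, reading
the $h$ edges between columns $t$ and $t+1$, each in the component of its row, gives a sum
$P_t$ modulo $2$. Put $P_0=1$ and $P_m=0$. A binary search with at most $\lceil\log_2m\rceil$
such queries finds $t$ with $P_{t-1}\neq P_t$.

In each component $i$, now read the vertical edges at the vertex $(i,t)$. If the values in a
component are wrong at its vertex, we close the branch by decomposing $\F B_i$. Otherwise,
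adding the $h$ parity equations shows that some vertical edge $e$ received different values in
its two components. Apply $com$ to these. In each conclusion the surviving component contains
both $\T e^0$ and $\T e^1$. It therefore contains a wrong assignment at its vertex, and we
close the branch as before. There are $O(m^h)$ branches, of length $O(m\log m)$.

(ii) We may assume $b\geq1$. For a total assignment $\sigma$, the premodel $K_\sigma$ has
worlds $1,\dots,2h$. If the ends of $e$ are in rows $i\leq j$, then $e^{\sigma(e)}$ is forced
from world $2i-1$ on, and $e^{1-\sigma(e)}$ from world $2j$ on. For $v$ in row $i$, we declare
that no $W_{v,a}$ is forced at world $2i-1$. In all other cases we follow the truth
conditions. Thus $K_\sigma$ can be incorrect only at formulas $W_{v,a}$ with $v$ a defect.

For $v$ in row $i$, the formula $W_{v,a}$ is not forced before world $2i$, and from then on it
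agrees with its vertical part. The formula $B_v$ is forced exactly from world $2i$ on, because
both values of a horizontal edge are then available. The formula $A_i$ is forced from world
$2i-1$ on. Hence world $1$ realizes $\F\Phi_{h,m}$, and every subformula is of one of three
kinds:
\begin{enumerate}
\item[(a)] its forcing does not depend on $\sigma$;
\item[(b)] it depends only on horizontal edges of one row $i$, and only at world $2i-1$;
\item[(c)] it depends only on the vertical edges, at most two, at one vertex.
\end{enumerate}
Whether a world $w$ realizes a set $S$ depends only on $w$ and $w+1$, so it involves the
horizontal edges of at most one row. We say that $(S,w)$ \emph{inspects} column $t$ if $S$ has
a member whose realization at $w$ is a nonconstant function of the vertical edges of column $t$.

Suppose that a proof is smaller than claimed. \emph{Freeze} each column independently with
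probability $1/2$, giving uniformly random values to its vertical edges. For each column
inspected by $(S,w)$, with probability at least $1/8$ the frozen values prevent $w$ from
realizing $S$. Each node gives at most $2kh$ pairs $(S,w)$. So, with probability greater than
$2/3$, the frozen values exclude every pair from the proof that inspects $b$ or more columns.
By Markov's inequality, with probability at least $1/3$ more than $m/4$ columns are unfrozen.
Fix an outcome with both properties. From now on all assignments respect the frozen values.

For a node $L$, let $I(L)$ be the set of columns inspected by those pairs $(S,w)$, with $S$ a
component of $L$, that inspect fewer than $b$ columns. Then $|I(L)|\leq2khb$. Call $L$
\emph{open} if it is realized in some $K_\sigma$ such that $\sigma$ has a single defect, lying
in an unfrozen column outside $I(L)$. The root is open, since it inspects no column and the
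edges that are not frozen form a connected spanning subgraph. We show that every open node has
an open child, which is impossible in a finite acyclic graph.

Let $\sigma$ witness that $L$ is open, and fix worlds realizing its components. Each resulting
pair inspects fewer than $b$ columns, so none inspects the column of the defect. Since $k<h$,
the horizontal edges of some row $j$ are involved in none of these pairs. Move the defect
along its column to row $j$, and then along row $j$ to an arbitrary column $t$. We obtain an
assignment $\sigma_t$ such that $K_{\sigma_t}$ realizes $L$.

Let $L_1,\dots,L_u$ be the children of $L$, and let $X$ witness locality. As
$r(2khb+1)<m/4$, there is an unfrozen column $t$ that is outside every $I(L_i)$ and has no
vertex $v$ with some $W_{v,a}\in X$. Then $K_{\sigma_t}$ is correct at $X$. So it realizes some
$L_i$, and $L_i$ is open.

(iii) Only $h$ subformulas are implications, so $\F{\to}$ is $h$-local here. Suppose that
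$\Fn\Tt$ is applied to an open node. No $\Tt$-signed subformula is realized in any $K_\sigma$.
Hence the conclusions $L_i$ arise from one node $L^*$ by adding $\Tn C_i$ to one fixed
component. The set $I(L_i)$ is contained in $I(L^*)$ together with the column of $C_i$, if
$C_i$ is of kind (c).

Take $2h+1$ unfrozen columns $t$ outside $I(L^*)$. Each $K_{\sigma_t}$ realizes some
$L_{i(t)}$, with the changed component at a world $w(t)$. This conclusion is open unless
$C_{i(t)}$ is of kind (c) and belongs to column $t$. If that happens for every $t$, choose
$t\neq t'$ with $w(t)=w(t')$. The assignments $\sigma_t$ and $\sigma_{t'}$ agree on all
vertical edges. So $K_{\sigma_{t'}}$ realizes $L_{i(t)}$, which is therefore open.
\end{proof}

\section{Handling tree proofs of any fixed width}\label{sec:tree}
We fix $k,r\geq1$. In this section ``bounded'' means bounded in terms of $k$ and $r$, and $n$
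is a sufficiently large even number. There is a constant $\eta>0$ such that, for all such $n$,
some $3$-regular graph on $n$ vertices has at least $\eta|U|$ edges leaving every set $U$ of at
most $n/2$ vertices~\cite{Bol}. Fix such a graph, with vertex set $V$, and take charges and
formulas $B_v$ as in Section~\ref{sec:hier}. With new variables $d_v$ and $q$, put
\[
C_v=\bigwedge_{e\ni v}(e^0\lor e^1)\to(B_v\lor d_v),\qquad
\Psi_n=\Big(\bigwedge_{v\in V}(C_v\to q)\Big)\to q.
\]
The formula $\Psi_n$ has length $O(n)$ and is valid. Indeed, a counter model would have, for
each $v$, a world forcing the antecedent of $C_v$ but not $B_v$. This world forces exactly one
of $e^0,e^1$ for each edge at $v$, with the right parity. By linearity and persistence, the
two ends of an edge choose the same value. This gives an assignment without defects.

We first describe the argument informally. We descend in a proof while leaving undecided the
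order of most of these $n$ worlds. A branching makes us decide the positions of a few of them.
However, a node retains only comparisons with $k$ points, so most decisions can be withdrawn
later. The proof has to ask for the same information many times.

\paragraph{The premodels.}
Let $x\in(0,1)^V$ and let $\sigma$ be a total assignment. Order the vertices by their
\emph{positions} $x_v$, breaking ties in a fixed way. The premodel $K(x,\sigma)$ starts with a
block of two worlds $\rho<\rho'$ of position $0$. Then comes, for each vertex $v$ in order, a
block $v_0<v_1<v_2$ of position $x_v$. The variable $q$ is forced from $\rho'$ on, and $d_v$
from $v_2$ on. If $e$ joins $u$ to a later vertex $v$, then $e^{\sigma(e)}$ is forced from
$u_1$ on and $e^{1-\sigma(e)}$ from $v_2$ on. We declare $B_v\lor d_v$ to be forced exactly
from $v_2$ on, and otherwise follow the truth conditions. The premodel can be incorrect only at
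$B_v\lor d_v$ with $v$ a defect. Each $C_v$ is forced exactly from $v_2$ on, and $\rho$
realizes $\F\Psi_n$.

For a subformula $D$ of some $C_v$, choose one such $v$. The \emph{vertices of} $D$ are $v$
and its neighbours, and its \emph{edges} are the three edges at $v$. The first world forcing
$D$ is $u_1$ or $u_2$ for a vertex $u$ of $D$, and we put $\tau(D)=x_u$. Which world this is
depends only on the positions of the vertices of $D$ and the values of its edges. The other
subformulas of $\Psi_n$ are first forced at $\rho$ or $\rho'$, independently of $x$ and
$\sigma$. They have no vertices or edges, and $\tau=0$. We use the same terms for signed
subformulas.

A \emph{test} of a node is a subset of one of its components with at most two members. For
$\gamma\in[0,1]$, the \emph{worlds at} $\gamma$ are those of position $\gamma$ together with,
if $\gamma>0$, the last world of smaller position. No new subformula becomes forced at a world
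$v_0$, and the last world forces all subformulas. This gives three facts.
\begin{enumerate}
\item[(F1)] If a positive $H$ and a negative $H'$ have their formulas first forced in different
  blocks, then $\{H,H'\}$ is realized iff the block of $H$ comes first. So realization implies
  $\tau(H)\leq\tau(H')$. Whether a test is realized depends only on the positions of its at
  most $8$ vertices and the values of its at most $6$ edges.
\item[(F2)] If a test is realized, its positive members have $\tau\leq\gamma$, and its negative
  members have $\tau\geq\gamma$, then it is realized at a world at $\gamma$. Indeed, the
  positive members hold at the last such world and the negative members at the first.
\item[(F3)] The signed subformulas realized at the worlds at $\gamma$ depend only on how each
  $x_v$ compares with $\gamma$, and on the values of the edges whose ends are not both
  strictly on the same side of $\gamma$.
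\end{enumerate}

\paragraph{States.}
Deleting fewer than $\eta n/2$ edges leaves a \emph{giant} connected component, with more than
$n/2$ vertices. Otherwise the boundaries of the components would add up to at least $\eta n$.
A partial assignment $\lambda$ is \emph{legal} if $|\dom\lambda|<\eta n/2$ and it extends to a
total assignment whose only defect lies in the giant component left by deleting
$\dom\lambda$. The empty assignment is legal, and restrictions of legal assignments are legal.
A legal assignment extends legally to any larger domain of size less than $\eta n/2$: move the
defect inside the old giant component into the new one. A legal assignment is never wrong at a
vertex whose three edges it assigns.

A \emph{state} $(J,\lambda)$ consists of a box $J=\prod_vJ_v$ of nonempty intervals in $(0,1)$,
possibly points, and a legal $\lambda$. In the lemmas below we assume
$|\dom\lambda|\leq\eta n/3$, so that bounded extensions are possible. A total
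$\sigma\supseteq\lambda$ is \emph{admissible} for a formula or test if its restriction to
$\dom\lambda$ together with the edges of that formula or test is legal. The state
\emph{secures} a node if each test of the node is realized in $K(x,\sigma)$, for all $x\in J$
and all $\sigma$ admissible for the test.

To \emph{pin} $v$ at $x\in J$ is to replace $J_v$ by $\{x_v\}$. To \emph{assign} edges is to
extend $\lambda$ legally to them. A secured node remains secured if we shrink the box or assign
edges. All nodes below belong to a $(k,r)$-proof of $\Psi_n$.

\begin{lemma}\label{le:step}
Let $(J,\lambda)$ secure $L$, and let $x\in J$. By pinning boundedly many vertices at $x$ and
assigning boundedly many edges, we can secure a child of $L$. In particular $L$ is not a leaf.
\end{lemma}
\begin{proof}
Let $L_1,\dots,L_u$ be the children, and let $X$ witness locality. An \emph{obstruction} to
$L_i$ is a test of $L_i$, with positions for its vertices taken from the current box and a
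legal extension of $\lambda$ to its edges, under which the test is not realized. Its
\emph{free} vertices are those not yet pinned during this proof. Choose bounded numbers with
$n_i>8r+64\sum_{j>i}n_j$.

We treat $L_1,\dots,L_u$ in turn. If $L_i$ has no obstruction, it is secured and we stop.
Otherwise we collect obstructions with pairwise disjoint sets of free vertices, each time
adding their edge values to $\lambda$. An obstruction without free vertices may be repeated. If
we collect $n_i$ of them, we pass to the next child. If we get stuck earlier, we pin at $x$ all
free vertices of the collected obstructions and start again with $L_i$. Every obstruction that
remains has then lost a free vertex. Hence there are at most $8$ restarts, and at most $64n_i$
pins, for $L_i$.

Suppose that we never stop. Each later pin affects at most one of the $n_i$ obstructions
finally collected for $L_i$. By the choice of the $n_i$, we can select one unaffected
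obstruction for each child so that their sets of free vertices are pairwise disjoint. Some
point $x'$ of the box agrees with all of them. We work with the worlds of $K(x',\cdot)$.

Assign the edges of the subformulas of $\Psi_n$ that lie in $X$, and the edges of their
immediate subformulas. Then treat each component $S$ of $L$ in turn. Choose a positive
$H_S\in S$ and a legal extension of $\lambda$ to its edges so that the first world $\alpha_S$
realizing $H_S$ is as late as possible, and adopt that extension. If $S$ has no positive
member, put $\alpha_S=\rho$.

Now let each subformula of $\Psi_n$ be forced as in $K(x',\sigma)$ for some $\sigma$ admissible
for it, where $\sigma$ may vary with the subformula. Evaluate all other formulas by their truth
conditions. This is a premodel. It is correct at $X$, since all the relevant edges are legally
assigned. It realizes no $L_i$, because of the selected obstructions. But $\alpha_S$ realizes
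$S$. This holds for the positive members by the choice of $\alpha_S$. It holds for a negative
member $H'$ because the test $\{H_S,H'\}$, or $\{H'\}$ if there is no $H_S$, is realized. So
the premodel realizes $L$, contrary to locality.
\end{proof}

Let $M\subseteq[0,1]$ be a finite set of \emph{marks}. A state secures $L$ \emph{at} $M$ if, in
the definition of securing, the realizing worlds can be taken at marks.

\begin{lemma}\label{le:marks}
Let $(J,\lambda)$ secure $L$, and let $x\in J$. By pinning boundedly many vertices at $x$ and
assigning boundedly many edges, we can secure $L$ at a set of at most $k$ marks.
\end{lemma}
\begin{proof}
We find one mark for each component $S$. If $S$ has no positive member, take $0$. Otherwise
choose a positive $H\in S$ and a legal extension of $\lambda$ to its edges that maximize the
supremum $a$ of $\tau(H)$ over the box, and adopt that extension. By (F1), a negative member
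that shares no vertex with $H$ always has $\tau\geq a$.

The other negative members involve boundedly many vertices and edges, since the graph has
degree three. Pin and assign all of these, so that $\tau$ is constant on each such member. Let
$\gamma$ be the minimum of $a$ and these constants. All negative members have
$\tau\geq\gamma$. All positive members have $\tau\leq\gamma$, by the choice of $a$ and by (F1).
Now apply (F2).
\end{proof}

The marks cut $(0,1)$ into \emph{cells}: the marks themselves and the open intervals between
them, called \emph{gaps}. To \emph{relax} a box is to replace each $J_v$ by the union of the
cells that it meets. If $(J,\lambda)$ secures $L$ at $M$, then (F3) lets us withdraw decisions
in two ways.
\begin{enumerate}
\item[(W1)] The relaxed state also secures $L$ at $M$.
\item[(W2)] Suppose that the intervals of the vertices in $U$ lie in one gap, and that
  $\lambda$ assigns every edge with an end outside $U$. Then $L$ remains secured when
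  $\lambda$ is restricted to these edges.
\end{enumerate}

\paragraph{A game.}
The game is played on a finite set $U$ and an open interval $I$, with parameters $k$ and $C$.
Initially $J_v=I$ for all $v\in U$ and there are no marks. In a round, the player chooses a
point $x$ of the box. The opponent pins at most $C$ elements at $x$, chooses a new set of at
most $k$ marks in $I$, and relaxes the box with respect to the cells into which they cut $I$.
The \emph{cost} of a gap is the number of $v$ such that $J_v$ does not contain it. The cost of
the box is the least cost of a gap.

\begin{lemma}\label{le:game}
There is $c$, depending only on $k\geq0$ and $C$, such that for every $R\geq1$ the player can
keep the cost at most $cR^{1-2^{-k}}$ for $R$ rounds.
\end{lemma}
\begin{proof}
We proceed by induction on $k$.

\noindent\emph{Basis:} for $k=0$, relaxing restores $J_v=I$, so the cost is $0$.

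\noindent\emph{Step:} let $Q=\lceil\sqrt R\rceil$, and let $D$ be the bound for $k-1$ marks and
$Q$ rounds. We divide the play into epochs. At the start of an epoch, take a gap $I'$ of least
cost $s$, and let $U'=\{v:J_v\supseteq I'\}$. For each $v\notin U'$ the player uses one fixed
point of $J_v$, which lies outside $I'$, throughout the epoch. On $U'$ the player follows the
strategy for a new game on $I'$ with $k-1$ marks, whose marks are the actual marks lying in
$I'$. The epoch is \emph{interrupted} by a round that puts $k$ marks in $I'$. Otherwise it ends
after $Q$ rounds.

Before an interruption, the actual intervals contain those of the inner game, and every inner
gap lies in an actual gap. So the cost is at most $s+D$.

After an interrupting round, all marks lie in $I'$. Every $v\in U'$ that was not pinned in this
epoch then has $J_v=I$, because $I'$ meets all cells. Every $v\notin U'$ has an interval
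containing the leftmost or the rightmost gap. So one of these two gaps costs at most
$s/2+CQ\leq\max(s,2CQ)$.

At most $\sqrt R$ epochs are completed without interruption. Hence the cost never exceeds
$2CQ+(\sqrt R+1)D$, which is $O(R^{1-2^{-k}})$.
\end{proof}

\begin{theorem}\label{th:tree}
For all $k,r\geq1$ there is $\delta>0$ such that, for all sufficiently large even $n$, every
tree $(k,r)$-proof of $\Psi_n$ has at least $2^{\delta n\log n}$ leaves.
\end{theorem}
\begin{proof}
Let $C$ bound the numbers of pins and of edges used by Lemma~\ref{le:step} followed by
Lemma~\ref{le:marks}. Let $c$ be given by Lemma~\ref{le:game}, and put
\[
\varepsilon=2^{-k},\qquad R=\lceil\sqrt n\rceil,\qquad\theta=R^{-\varepsilon/2}.
\]
Write $\Lambda(L)$ for the number of leaves of the subtree rooted at $L$.

We descend from the root in stages, with a state securing the current node. At the start of a
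stage, the vertices of a set $U$ have a common open interval $I$, the other $s$ vertices are
pinned, and $\dom\lambda$ consists of the at most $3s$ edges with an end outside $U$.
Initially $U=V$, $I=(0,1)$ and $s=0$. We start a stage whenever $s\leq\eta n/24$. During it we
play $R$ rounds of the game on $U$ and $I$. Some vertices of $U$ will be declared \emph{lost}.
For the others, the interval in the state will contain the interval in the game.

Let $L$ be the current node. If the state already secures a child, we move to that child and
play no round. Otherwise, take a point $x$ of the box that agrees with the player's strategy on
the vertices of $U$ that are not lost. We have two options.
\begin{itemize}
\item \emph{Ordinary move.} Apply Lemmas~\ref{le:step} and~\ref{le:marks} with $x$. This
  secures a child $L'$ at a set of at most $k$ marks.
\item \emph{Deviation.} The current state does not secure $L'$, so there is an obstruction to
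  $L'$. Pin its vertices and assign its edges as it prescribes. Then apply the two lemmas with
  any point of the new box. This secures a child $L''$ at a set of at most $k$ marks. Because
  of the obstruction, $L''\neq L'$.
\end{itemize}
If $\Lambda(L'')\leq\theta\Lambda(L)$, we deviate and declare lost the at most $C+8$ vertices
just pinned. Otherwise we make the ordinary move, and
$\Lambda(L')\leq(1-\theta)\Lambda(L)$ because the proof is a tree. In both cases we then relax
the box, by (W1). In the game we record a round whose marks are our marks in $I$. Its pins are
our pins on vertices of $U$ that are not lost, so a deviation counts as a round without pins.

Consider the moment just after the $R$-th round, and let $z\leq R$ be the number of deviations
in the stage. By Lemma~\ref{le:game}, some gap $I'$ of the game costs at most
$cR^{1-\varepsilon}$. Let $U'$ consist of the vertices of $U$ that are not lost and whose game
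interval contains $I'$. Then $s'=|V\setminus U'|$ satisfies
\begin{equation}\label{eq:progress}
s'-s\leq cR^{1-\varepsilon}+(C+8)z.
\end{equation}
Shrink the intervals of $U'$ to $I'$, pin the other vertices, assign all edges with an end
outside $U'$, and apply (W2). The state now has the form required for a new stage. Throughout
the stage, $|\dom\lambda|\leq3s+3s'+O(R)\leq\eta n/4+O(\sqrt n)\leq\eta n/3$, so the lemmas
were applicable.

During the stage, $\ln\Lambda$ decreases by at least
\[
z\ln(1/\theta)+(R-z)\theta\ \geq\
z\Big(\frac{\varepsilon}{4}\ln n-1\Big)+R^{1-\varepsilon}R^{\varepsilon/2}.
\]
For large $n$ we have $R^{\varepsilon/2}\geq\ln n$. By~\eqref{eq:progress}, the decrease is
thus at least $\delta'(s'-s)\ln n$, where $\delta'>0$ depends only on $k$ and $r$.

By Lemma~\ref{le:step}, the descent cannot end at a leaf during a stage. The tree is finite, so
some stage must end with $s'>\eta n/24$. Summing over the stages, we find that $\ln\Lambda$ at
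the root is at least $\delta'(\eta/24)\,n\ln n$.
\end{proof}

\section{Conclusions}
We have measured the cost of describing few worlds in proofs for Dummett logic with the
subformula property and local rules. For fixed $k\geq3$ and $r\geq2$, the worst-case size of
$(k,r)$-proofs of valid formulas of length at most $N$ is $2^{\Theta(N)}$ if nodes are shared,
and $2^{\Theta(N\log N)}$ for trees. Fiorino's calculus $\Dthree$ attains both bounds with one
world and a multiple premise rule. In this sense it is optimal in the worst case. On individual
formulas no fixed width is optimal, since one more world can reduce the size from
$2^{\Omega(N)}$ to a polynomial.

The lower bounds do not apply to calculi that introduce formulas other than subformulas. Nor do
they apply to sequents of relations, whose nodes record unboundedly many comparisons.

Two questions remain. The constant $\delta$ that we obtain in Theorem~\ref{th:tree} tends to
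zero as $k$ grows, and we do not know how fast the width must grow with $N$ to allow trees of
size $2^{O(N)}$. Moreover, our factorial bounds cover the multiple premise rules only in
$\Done$ and $\Dthree$ with cuts. We have not proved that Theorem~\ref{th:tree} survives when
these rules are combined with arbitrary local rules and several worlds.

\end{document}
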